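# The Price of Asynchrony in Multi-Agent Bandits with Collision: A VC Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic multi-agent bandits with collision sensing in which each agent is awake on a private set of rounds, its schedule. The agents are anonymous, share a clock, and know only their own schedules. We determine which families of schedules permit low regret. For every family of VC dimension $d$, each of the $M$ agents pays a single-agent learning cost, and coordination adds $\tilde O(M^2(d+K))$ in total, where $K$ is the number of arms. Conversely, every such family forces regret $\Omega(d/\log(eT/d))$ over $T$ rounds, even with known means, and some families force $\Omega(M^2d)$. Sublinear regret is therefore possible exactly when $d=o(T)$, and bounded VC dimension gives logarithmic regret. For periodic activations, the bound holds with unknown periods and phases and does not involve their least common multiple.

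## 1 Introduction

In a multi-agent multi-armed bandit (MMAB) with collision, $M$ agents share $K$ arms, and agents who pull the same arm in the same round earn nothing. When everyone acts in every round, deliberate collisions can carry messages, and decentralization adds only lower-order regret (Boursier and Perchet 2019; Wang et al. 2020). Radio devices, however, follow their own duty cycles and are seldom all awake together.

Zhou et al. (2025) ask how little structure on the activations is enough to preserve logarithmic regret. They study agents that wake at the multiples of fixed periods and communicate when all are awake. Their bound contains a term of order $M^3Kl$, where $l$ is the least common multiple of the periods. This can exceed $T$ with only $\log_2T$ agents. Their algorithm also lets each agent read off its position in the current active set.

Without that knowledge the problem is harder. An agent should give up the best arm only when someone else is awake to use it, and giving it up by mistake produces no signal. The absence of a collision may be a message bit or a sleeping partner. Any exchange may be disturbed by agents whose existence is still unknown.

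**Table 1.** Asynchronous MMAB, with $M$, $K$ and distinct arm means held fixed.

| Result | Schedules | An agent knows | Group regret |
|---|---|---|---|
| Boursier and Perchet (2019) | arrivals only | no global clock | $O(\log T)$ |
| Fan et al. (2025) | one interval | no global clock or departure time | $O(\sqrt{T\log T})$ |
| Zhou et al. (2025) | multiples of a period | clock, active set | $O(\log T+l\log\log T)$ |
| Theorem 1 | any family | clock, own schedule | $O(d\log T)$ |
| Theorem 3 | any family | clock, own schedule, means | $\Omega(d/\log T)$ |

This paper makes three contributions.

**(i)** We give an algorithm for arbitrary private schedules. Up to logarithms, its coordination cost is $M$ times the total description length of the schedules, plus $M^2K$. It needs no round in which all agents are awake, and no knowledge of $M$. It uses a common random seed, which can be removed at polynomial cost.

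**(ii)** We prove a lower bound for every family of schedules in terms of its VC dimension. We also show that the factor $M^2$ in the upper bound cannot be improved.

**(iii)** Together these results determine the minimax regret of every family, up to logarithms, for fixed $M$ and $K$.

The results are information-theoretic. We do not claim computational efficiency.

## 2 Related Work

Communication through forced collisions was developed for synchronous agents by Boursier and Perchet (2019) and Wang et al. (2020). The closest work is the periodic extension of Zhou et al. (2025), whose regret benchmark we keep.

For agents that arrive and leave, Rosenski, Shamir, and Szlak (2016) and Fan et al. (2025) obtain regret of order $\sqrt T$, up to logarithms. Their agents do not know when they will leave, so those results are not directly comparable with ours. Another line of work activates agents at random and competes with an assignment chosen before the activations are drawn (Bonnefoi et al. 2017; Richard, Boursier, and Perchet 2024; Arroues-Paykin, Boursier, and Perchet 2026). Each of these papers treats one activation model. We know of no earlier characterization across models.

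Several of our tools are borrowed.

- Choosing among available arms by upper confidence bounds comes from sleeping bandits (Kleinberg, Niculescu-Mizil, and Sharma 2010) and matching markets (Liu, Mania, and Jordan 2020).
- Charging regret to information gain is due to Russo and Van Roy (2016). Its combination with minimax duality follows Bubeck et al. (2015) and Lattimore and Szepesvári (2019).
- Trying all scales of contention goes back to Bar-Yehuda, Goldreich, and Itai (1992). Our analysis selects the scale by a Calderón–Zygmund stopping rule.
- Removing the seed combines the halving argument (Littlestone 1988) with a union bound in the style of Newman (1991).
- Entropy limits on coordination through costly actions appear in Gossner, Hernández, and Neyman (2006).

The main new ingredient is Lemma 6. It bounds the cost of a round linearly by what the agents learn in that round, although they hold different beliefs.

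## 3 Model

Let $T\ge3$, $2\le K\le T$ and $1\le M\le T$. Arm $k$ gives independent rewards from a fixed distribution on $[0,1]$ with mean $\mu_k$. The sorted means are $\mu_{(1)}\ge\dots\ge\mu_{(K)}$.

A family $\mathcal H$ of subsets of $[T]$ is public. Agent $m$ has a schedule $S_m\in\mathcal H$ and is *active* in the rounds of $S_m$. We call a pair $(m,t)$ with $t\in S_m$ an *activation*. The number $M_t$ of active agents is at most $K$ in every round, so there are at most $T^2$ activations. An *instance* consists of $M$, the schedules and the reward distributions.

An active agent pulls one arm and observes whether it collided. It receives and observes the reward if it did not collide, and receives zero otherwise. Inactive agents observe nothing. All agents run the same algorithm and know $K$, $T$, the current round and their own schedule. They have private coins and, unless stated otherwise, a common random seed.

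Write $r_t^{(m)}$ for the reward of agent $m$. The individual and group regrets are
$$
R_m(T)=\sum_{t\in S_m}\Big(\frac1{M_t}\sum_{i\le M_t}\mu_{(i)}-\mathbb E\,r_t^{(m)}\Big),\qquad R(T)=\sum_mR_m(T).
$$
The group thus competes with the best $M_t$ arms in every round.

A *code* is a function $\ell:\mathcal H\to[0,\infty)$ with $\sum_Se^{-\ell(S)}\le1$, such as $\ell\equiv\ln|\mathcal H|$. Put $L=\sum_m\ell(S_m)$. With $\min\emptyset=\infty$, define
$$
\Delta_k=\min\{\mu_{(i)}-\mu_k:\ i\le\max_tM_t,\ \mu_{(i)}>\mu_k\},
$$
$$
\Delta=\min_{k\ne k'}|\mu_k-\mu_{k'}|,\qquad \Gamma=\min\{\ln T,\ \ln(e/\Delta)\}.
$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless parameters are declared fixed. A tilde hides powers of $\ln T$.

## 4 Algorithms

The algorithm has two layers. Each agent ranks the arms using its own rewards. A protocol then uses collisions to spread schedules and rankings where they are needed.

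### 4.1 Ranking-Based Learning Policy

Each agent draws a private *tag* uniformly from $[T^4]$. For each arm it keeps an index $U_k$, initially $1$, and a stage, initially $0$. The arm enters stage $j\ge1$ when the agent completes $N_j=\lceil12\cdot4^j\ln T\rceil$ collision-free pulls of it. At that moment,
$$
U_k\leftarrow\min\{U_k,\ \hat\mu_k+2^{-j-1}\},
$$
where $\hat\mu_k$ is the average of those rewards. The agent's *ranking* orders the arms by decreasing index, with ties broken by label.

**Cards.** A *card* is a tuple (tag, schedule, round of issue, ranking). An agent issues a card for round 1, and another whenever it starts a round with a changed ranking. Issuing a card is private bookkeeping and sends nothing. The *record* $W_t$ is the set of all cards issued for rounds up to $t$. Put $Q=|W_T|$ and $W_{T+1}=W_T$.

**Tables.** An active agent holds a *table*, which is a set of cards containing its own. The table is *sound* if it is contained in $W_t$.

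The table determines the agent's *nominal arm* as follows. Keep the latest card of each tag. Let the tags whose schedules contain $t$ choose in increasing order, each taking its highest-ranked arm not yet taken. The nominal arm is the one taken by the agent's own tag.

This rule is well defined when the tags are distinct and the table is sound. Where it is not well defined, the nominal arm is arm 1. With distinct tags, the rule gives the following property:
$$
\text{Two active agents with the same sound table have different nominal arms.}\tag{1}
$$

**Protocols.** An agent's *view* consists of the current round, its own cards so far, and its past collision indicators. A deterministic *protocol* maps each view of an active agent to a table and an arm to pull. There are finitely many protocols.

An activation is *wasted* unless all tags are distinct, the agent's table is sound, and the agent pulls its nominal arm without collision. Let $D_t$ count the wasted activations in round $t$, and let $D=\sum_tD_t$.

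> **Algorithm 1 (one agent).** Draw a tag. Use the common seed to draw a protocol from the distribution obtained in Section 7.3. In each active round, pull the arm that the protocol assigns to the current view. Then update the view, indices and cards.

### 4.2 Belief-Based Communication Protocol

We construct a randomized protocol for a known law of the cards, under which the tags are distinct. The main case is a finitely supported prior on instances, with cards produced as in Section 4.1. Duality will then remove the prior. The construction has a threshold $\delta\ge0$ and proceeds by induction on $t$.

**Public coins.** Let $J=\lfloor\log_2K\rfloor$. Level 0 consists of the single *block* $[K]$. Level $s+1$ is obtained by halving each block of level $s$ as evenly as possible. We stop at level $J-1$, whose blocks have two, three or four arms.

The coins of round $t$ are $\xi_t=(r,s,\phi)$. They consist of a mode $r\in\{0,1,2\}$, a level $s$, and an arm $\phi(v,B)\in B$ for every possible view $v$ and block $B$. All these choices are uniform, mutually independent and independent of the past.

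**Beliefs.** We refer to agents by their tags. Let $\mathcal F_t^g$ be generated by $\xi_{<t}$ and the view of agent $g$, with a blank view if tag $g$ is unused. This is a filtration in $t$. Write $\mathbb P_t^g$ for probability conditional on $\mathcal F_t^g$.

Let $Y_t^g$ be the collision indicator of $g$, set to zero if $g$ is inactive or unused. On views of probability zero, the protocol is defined arbitrarily.

**Accepting cards.** Let $\widehat W_t$ be the union of $W_t$ and all tables held before round $t$. For each possible card $c$, put
$$
p_t^g(c)=\mathbb P_t^g(c\in W_t),\qquad q_t^g(c)=\mathbb P_t^g(c\notin\widehat W_t).
$$
The table of an active agent $g$ is
$$
\{c:\ p_t^g(c)\ge1/4\ \text{ and }\ q_t^g(c)\le\delta\}.\tag{2}
$$

**Choosing an arm.** For each mode and level, some active agents are *movers*. A mover with view $v$ pulls $\phi(v,B)$, where $B$ is the level-$s$ block containing its nominal arm. Every other active agent pulls its nominal arm.

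There are no movers in mode 0. For $r=0,1$, agent $g$ is a mover at $(r+1,s)$ if it is a mover at $(r,s)$, or if
$$
\mathbb P_t^g(Y_t^g=1\mid\text{mode }r,\text{ level }s)\ge1/20.\tag{3}
$$
Thus agents who expect a clash scatter in mode 1, and agents who expect to be hit by them also scatter in mode 2. An agent's table and action depend only on its view and the public coins.

### 4.3 Theoretical Analysis

Define the single-agent learning cost
$$
R_m^{\rm explo}=\min\Big\{100\sum_k\frac{\ln T}{\Delta_k},\ \ 20\sqrt{K|S_m|\ln T}\Big\}.
$$

**Theorem 1.** *For every family $\mathcal H$ and code $\ell$, there is a distribution over protocols, independent of $M$, for which Algorithm 1 has the following guarantees on every instance.*

**(i) Group regret:** $\ R(T)\le\sum_mR_m^{\rm explo}+R^{\rm comm}$.

**(ii) Individual regret:** $\ R_m(T)\le R_m^{\rm explo}+R^{\rm comm}$ *for every $m$.*

*Here*
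$$
R^{\rm comm}=O\big(M\ln K\,(L+MK\Gamma\ln T)\big).
$$

**Theorem 2.** *If the agents know an upper bound $M$ on their number, then (i) and (ii) can be achieved without a common seed, with*
$$
R^{\rm comm}=O\big(M^3K\ln K\ln T\,(\ln|\mathcal H|+K\ln^2T)\big).
$$

**Proof Sketch.** An activation that is not wasted costs only a confidence width. Waste originates with agents who share a nominal arm. By (1), one of them holds a card that another has not accepted.

When they scatter, the second agent has a good chance of either seeing something unexpected or becoming substantially more confident in that card. Unexpected observations are limited by the entropy of the record. Gains in confidence are limited by $\ln(1/\delta)$ per card. This bounds the waste under every prior, and duality gives one algorithm for all instances. Section 7 contains the full proofs.

**Remark.** The agents do not pool their samples. For synchronous agents, our gap-dependent learning term is therefore larger than that of Wang et al. (2020). For general schedules, the sum over agents is necessary, because agents with disjoint schedules cannot exchange anything.

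## 5 Characterizing Asynchronous Settings

### 5.1 Asynchronous Setups

**Periodic activations.** There are at most $T^2$ schedules of the form $\{t:t\equiv a\pmod\theta\}$ with $\theta\le T$. For all periods and phases, Theorem 1 gives
$$
R(T)=O\Big(M\sum_k\frac{\ln T}{\Delta_k}+M^2K\Gamma\ln K\ln T\Big).
$$
An agent needs its schedule only from its first activation onward. In the model of Zhou et al. (2025), that activation reveals the period, so no advance knowledge is needed.

**Repeated sessions.** Take $\mathcal H=2^{[T]}$, and set $\ell(S)=(2s+1)\ln(T+1)$ when $S$ consists of $s$ maximal intervals. One algorithm then handles all schedules. Each session adds $O(M\ln K\ln T)$ to the coordination bound.

**General families.** A set of rounds is *shattered* by $\mathcal H$ if each of its subsets is its intersection with some schedule. The VC dimension of $\mathcal H$ is the largest size of a shattered set. Let $R^*(\mathcal H)$ be the minimax group regret over instances with at most $M$ agents.

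### 5.2 Theorems

**Theorem 3.** *Suppose the rewards are deterministic and known, with $\mu_1=1$ and all other means in $[1/4,1/2]$. The following bounds hold even with a common seed.*

*(i) If $\mathcal H$ has VC dimension $d\ge1$, every algorithm has regret $\Omega(d/\ln(eT/d))$ on some instance with two agents.*

*(ii) If $M\ge2$, $d\ge1$ and $T\ge\binom M2d$, there is a family of at most $M2^d$ schedules for which every algorithm has regret $\Omega(M^2d)$ on some instance with $M$ agents.*

The family in (ii) has VC dimension at most $d+\log_2M$. When $d\ge K\ln^2T$, Theorem 1 bounds its coordination cost by $O(M^2d\ln K)$. That bound is therefore tight up to the factor $\ln K$.

**Theorem 4 (Characterization).** *Let $M\ge2$, let $\mathcal H$ have VC dimension $d\ge1$, and put $n=\max_{S\in\mathcal H}|S|$. Then*
$$
R^*(\mathcal H)=\Omega\Big(\min\{n,\sqrt{Kn}\}+\frac d{\ln(eT/d)}\Big),
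$$
$$
R^*(\mathcal H)=O\Big(M\sqrt{Kn\ln T}+M^2\ln K\,\big(d\ln(eT/d)+K\ln^2T\big)\Big).
$$
*In particular, $R^*(\mathcal H)=\tilde\Theta(\sqrt n+d)$ for fixed $M$ and $K$.*

*Now fix $M$, $K$ and a family of subsets of $\mathbb N$. Let $d_T$ be the VC dimension of its restriction to $[T]$. In the worst case over schedules:*

1. *Sublinear regret is achievable if and only if $d_T=o(T)$.*
2. *Polylogarithmic regret for every fixed choice of reward distributions is achievable if and only if $d_T$ is polylogarithmic.*
3. *If $d_T$ is bounded, regret $O(\log T)$ is achievable for every fixed choice of distinct means.*

## 6 Conclusion

When agents share a clock and know their own schedules, the cost of asynchrony is governed by the VC dimension of the schedule family. Periodicity and rounds in which everyone meets are unnecessary. It remains open to obtain these bounds in polynomial time for natural families, to pool samples optimally when schedules overlap, and to remove the common clock.

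## 7 Supplementary Materials

### 7.1 Proof for the Learning Policy

**Lemma 5.** *The following statements hold under any protocol.*

*(a) If $D^{(m)}$ counts the wasted activations of agent $m$, then*
$$
R_m(T)\le R_m^{\rm explo}+\mathbb ED^{(m)}+2|S_m|T^{-3}.
$$

*(b) Always $Q\le M(1+K\ln T)$. For any values of the tags, $\mathbb EQ=O(MK\Gamma)$.*

*(c) There is a function $\lambda$ on records with distinct tags such that $\sum_we^{-\lambda(w)}\le1$ and $\lambda(W_T)\le L+6Q\ln T$.*

*Proof.* Let $\mathcal E$ be the event that every stage-$j$ update, for every $j$, uses an average within $2^{-j-1}$ of its mean. By Hoeffding's inequality, each triple of agent, arm and stage fails with probability at most $2T^{-6}$. Hence $\mathbb P(\mathcal E^c)\le2T^{-3}$. On $\mathcal E$, an arm in stage $j$ satisfies
$$
\mu_k\le U_k\le\mu_k+2^{-j}.
$$

(a) Let $i$ be the position of the tag of $m$ among the active tags in round $t$, with ties broken at random. It is uniform on $[M_t]$, so $\mathbb E\mu_{(i)}$ is the benchmark of agent $m$ in that round.

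Suppose that $\mathcal E$ holds, the activation is not wasted, and $m$ pulls an arm $k$ in stage $j$. Its table is sound, so at most $i-1$ arms were taken before its turn. One of the best $i$ arms, say $k^*$, was therefore available. Thus
$$
\mu_{(i)}\le\mu_{k^*}\le U_{k^*}\le U_k\le\mu_k+2^{-j}.
$$
The loss $\mu_{(i)}-\mu_k$ is at most $2^{-j}$. If it is positive, it is at least $\Delta_k$.

An arm has at most $N_{j+1}\le50\cdot4^j\ln T$ collision-free pulls in stage $j$. The stages with $2^{-j}\ge\varepsilon$ therefore contribute at most $100\ln T/\varepsilon$ per arm. Taking $\varepsilon=\Delta_k$ gives the first term in the definition of $R_m^{\rm explo}$. Minimizing $\varepsilon|S_m|+100K\ln T/\varepsilon$ gives the second. Every remaining activation costs at most 1.

(b) No stage exceeds $\log_4T\le\ln T$, which gives the first claim. It also gives the second when $\Delta=0$.

Otherwise, let $j^*$ be the least integer with $2^{-j^*}<\Delta$. Call an arm *settled* once its stage is at least $j^*$. Each agent makes at most $Kj^*$ updates to arms that are not yet settled.

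On $\mathcal E$, the index of a settled arm $k$ lies in $[\mu_k,\mu_k+\Delta)$, and these intervals are disjoint. If an update of $k$ changes the ranking, then $k$ passes an arm $k'$ whose index lies in the same interval. So $k'$ is not settled.

Charge this change to $k'$ and its current stage. During that stage $U_{k'}$ is fixed and determines $k$, and the nonincreasing index $U_k$ passes it at most once. Hence $Q\le M(1+2Kj^*)$ on $\mathcal E$. Together with $Q\le MT$ and the first claim, this proves (b).

(c) Describe $M$ using $T$ choices. For each agent, describe its tag ($T^4$ choices), its schedule (using $\ell$) and its number of ranking changes ($T$ choices). Each change moves one arm, so it is specified by a round, an arm and a new position, with at most $T^3$ choices. The total length is at most
$$
L+\big(1+5M+3(Q-M)\big)\ln T\le L+6Q\ln T.\qquad\square
$$

### 7.2 The Cost of One Round

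Consider the protocol of Section 4.2. The *configuration* $\omega_t$ consists of all agents' views at round $t$ and the past coins. It determines $W_t$, $\widehat W_t$ and all current tables, and it is independent of $\xi_t$.

We define three quantities for each active agent $g$.

- Its *surprise* is $\sigma_t^g=1-\mathbb P_t^g(Y_t^g=y\mid\xi_t)$, evaluated at the observed value $y$.
- Put $\tilde q_t^g(c)=\mathbb P_t^g(c\notin\widehat W_{t+1}\mid\xi_t,Y_t^g)$. The agent *confirms* a card $c\in W_t$ if
$$
p_t^g(c)\ge\tfrac14,\qquad q_t^g(c)>\delta,\qquad\tilde q_t^g(c)\le\tfrac23q_t^g(c).
$$
Let $\kappa_t^g$ indicate that it confirms some card.
- Let $\chi_t^g$ indicate that $\mathbb P_t^g(\text{some table in round }t\text{ is unsound})>1/4$.

Set
$$
G_t=\sum_{g\text{ active}}(\sigma_t^g+\kappa_t^g+\chi_t^g)\in[0,3K].
$$
Both $G_t$ and $D_t$ are functions of $(\omega_t,\xi_t)$. We say that $g$ *makes progress* if $\sigma_t^g\ge1/4$, $\kappa_t^g=1$ or $\chi_t^g=1$.

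**Lemma 6.** *There is a number $\alpha=O(\ln K)$ with $\alpha\ge1$ such that, for every configuration $\omega$ of positive probability whose current tables are all sound,*
$$
\mathbb E[D_t\mid\omega_t=\omega]\le\alpha\,\mathbb E[G_t\mid\omega_t=\omega].
$$

*Proof.* Fix $\omega$. Call an active agent *conflicted* if it shares its nominal arm with another active agent, and let $Z$ count the conflicted agents. We show that the expected waste is $O(Z+\mathbb E[G_t\mid\omega])$, and then bound $Z$ by the progress.

**Step 1: bounding the waste.** Fix a level $s$. Let $x_r$ be the number of movers in mode $r$, and let $\Sigma_r$ be the total surprise in that mode, averaged over $\phi$.

A wasted activation belongs to a mover, a conflicted agent, or an unconflicted non-mover hit by a mover. Each mover hits at most one agent of the last kind. So at most $Z+2x_r$ activations are wasted in mode $r$, and these include all that collide.

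Put $u_g(\phi)=\mathbb P_t^g(Y_t^g=1\mid\xi_t=(r,s,\phi))$. If $Y_t^g=0$, then $\sigma_t^g=u_g$. Hence $u_g\le Y_t^g+\sigma_t^g$ always. By (3), an agent that first becomes a mover in mode $r+1$ has $\mathbb E_\phi u_g\ge1/20$. Therefore
$$
x_0=0,\qquad x_{r+1}\le x_r+20(Z+2x_r+\Sigma_r).
$$
It follows that $x_1$ and $x_2$ are $O(Z+\Sigma_0+\Sigma_1)$. Averaging over modes and levels gives
$$
\mathbb E[D_t\mid\omega]=O\big(Z+\mathbb E[G_t\mid\omega]\big).\tag{4}
$$

**Step 2: choosing the scale.** The *agents of a block* $B$ are the active agents whose nominal arms lie in $B$. Let $z(B)$ count those that are conflicted. Call $B$ *heavy* if $z(B)\ge|B|/2$.

A last-level block containing a conflict is heavy. The maximal heavy blocks are therefore disjoint and account for all conflicted agents. Fix one of them, $B$, at level $s$. Write $b=|B|\ge2$ and $z=z(B)$. Then
$$
b/2\le z\le b.
$$
For the upper bound, if $B=[K]$ use $M_t\le K$. Otherwise the parent of $B$ is not heavy and has at most $2b+1$ arms.

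It follows that $B$ has at most $z+b\le2b$ agents. At level $s$ they all pull arms of $B$, and nobody else does. We prove the following statement.

$(*)$ *In some mode at level $s$, the expected number of agents of $B$ that make progress is at least $b/2048$.*

**Case 1: at least $z/4$ conflicted agents of $B$ are non-movers in mode 1.** In mode 0 each of them collides. By (3), each assigned probability below $1/20$ to this outcome, which does not depend on $\phi$. So at least $b/8$ agents make progress.

From now on, suppose Case 1 fails. Let $\mathcal A$ be the set of mode-1 movers of $B$ that share a nominal arm with another mode-1 mover. A conflicted mover outside $\mathcal A$ shares its arm with a conflicted non-mover, and different such movers have different arms. Consequently,
$$
|\mathcal A|>z-2(z/4)\ge b/4.
$$

**Case 2: at least $b/2$ agents of $B$ are non-movers in mode 2.** Such an agent $g$ is also a non-mover in mode 1. In that mode, a member of $\mathcal A$ hits it with probability at least
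$$
1-(1-1/b)^{b/4}\ge1-e^{-1/4}>1/5.
$$
By (3), $\mathbb E_\phi u_g<1/20$ in mode 1. Markov's inequality gives $\mathbb P_\phi(u_g>3/4)\le1/15$. With probability at least $2/15$, therefore, $g$ collides and has surprise at least $1/4$. The expected number of agents making progress is at least $b/15$.

**Case 3: fewer than $b/2$ agents of $B$ are non-movers in mode 2.** Work in mode 2 and fix $g\in\mathcal A$. Let $\Phi$ be the set of $\phi$ for which $g$ does not collide in $\omega$. Different agents have different views, so the movers choose independently. Thus
$$
\mathbb P(\Phi)\ge\tfrac12(1-1/b)^{2b}\ge1/32.
$$

Let $\mathcal U_g$ be the set of $i\in\mathcal A$ whose table is not contained in that of $g$. Note that $|\mathcal U_g|\le z-1\le b-1$. Write $v_i$ for the view of $i$ in $\omega$.

For $\phi\in\Phi$ and $i\in\mathcal U_g$, obtain $\phi^i$ from $\phi$ by replacing the single entry $\phi(v_i,B)$ with $\phi(v_g,B)$. In $\omega$, agent $g$ observes 0 under $\phi$ and 1 under $\phi^i$.

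*Claim. Agent $g$ makes progress under $\phi$ or under $\phi^i$.*

To prove the claim, assume that $\chi_t^g=0$ and that both surprises are below $1/4$. Choose a card $c$ in the table of $i$ but not in that of $g$. By soundness, $c\in W_t$ in $\omega$. We show that $g$ confirms $c$ under one of the two choices.

Draw a configuration from the posterior $\mathbb P_t^g$. Let $Y$ and $Y'$ be the indicators that $g$ would observe in it under $\phi$ and $\phi^i$. The assumption on the surprises gives
$$
\mathbb P_t^g(Y=0)>3/4,\qquad\mathbb P_t^g(Y'=1)>3/4.\tag{5}
$$
Let $F$ be the event that no agent in the drawn configuration has view $v_i$. On $F$ the altered entry is unused, so $Y=Y'$. By (5), $\mathbb P_t^g(F^c)>1/2$.

The past coins are part of $\mathcal F_t^g$, so any agent with view $v_i$ has $c$ in its table. On $F^c$, therefore, either $c\in W_t$ or some current table is unsound. Since $\chi_t^g=0$, we get $p_t^g(c)\ge1/4$. Since $c$ is not in the table of $g$, rule (2) gives $q_t^g(c)>\delta$.

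Now put $E=F\cap\{c\notin\widehat W_t\}$. This event contains $\{c\notin\widehat W_{t+1}\}$. Because $Y=Y'$ on $E$,
$$
\mathbb P_t^g(E,\,Y=0)+\mathbb P_t^g(E,\,Y'=1)=\mathbb P_t^g(E)\le q_t^g(c).
$$
One of the two terms is at most $q_t^g(c)/2$. Dividing it by the corresponding probability in (5) gives $\tilde q_t^g(c)\le\frac23q_t^g(c)$ for that choice. This proves the claim.

Let $\Phi'\subseteq\Phi$ be the set on which $g$ makes no progress. By the claim, $g$ makes progress under $\phi^i$ for all $(\phi,i)\in\Phi'\times\mathcal U_g$.

The map $(\phi,i)\mapsto\phi^i$ is at most $(b-1)$-to-one. Indeed, $i$ is the only agent that collides with $g$ under $\phi^i$, and the replaced entry had at most $b-1$ possible values. All values of $\phi$ are equally likely, so
$$
\mathbb P_\phi(g\text{ makes progress})\ge\mathbb P(\Phi\setminus\Phi')+\frac{|\mathcal U_g|}{b-1}\,\mathbb P(\Phi')\ge\frac{|\mathcal U_g|}{32b}.
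$$

The agents in $\mathcal A$ occupy at most $|\mathcal A|/2$ nominal arms. By (1), at most $|\mathcal A|/2$ of them hold any given table. So at least $|\mathcal A|^2/4$ unordered pairs in $\mathcal A$ have different tables. Each such pair contributes at least 1 to $\sum_{g\in\mathcal A}|\mathcal U_g|$. This sum is therefore at least $b^2/64$, which proves $(*)$ in Case 3.

**Step 3: summing over blocks.** Each pair of mode and level has probability $1/(3J)$, and an agent making progress contributes at least $1/4$ to $G_t$. Summing $(*)$ over the maximal heavy blocks and using $z\le b$ gives
$$
\mathbb E[G_t\mid\omega]\ge\frac Z{4\cdot3J\cdot2048}.
$$
Together with (4), this proves the lemma. $\square$

### 7.3 Proof of Theorem 1

Fix a finitely supported prior on instances, and condition the tags in each instance to be distinct. Run the protocol of Section 4.2 with $\delta=T^{-6}$. Expectations now include the prior. We bound the three parts of $\sum_tG_t$ in turn.

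**Unsound tables.** Since $|W_t|\le T^2$, the condition $p_t^g(c)\ge1/4$ limits each table to $4T^2$ cards. In the first round with an unsound table we have $\widehat W_t=W_t$, so that table contains a card outside $\widehat W_t$. By (2), this has conditional probability at most $\delta$ for each card in a table. A union bound over activations gives
$$
\mathbb P(\text{some table is ever unsound})\le T^2\cdot4T^2\cdot\delta=4T^{-2}.
$$
Rounds with an unsound table therefore contribute at most 4 to $\mathbb ED$. Also, $\chi_t^g$ is at most four times the conditional probability in its definition. Hence
$$
\mathbb E\sum_{t,g}\chi_t^g\le4\cdot T^2\cdot4T^{-2}=16.\tag{6}
$$

**Surprise.** Let $I^g$ indicate that tag $g$ is used, and let $H$ denote entropy in nats. Since $\sigma\le-\ln(1-\sigma)$,
$$
\mathbb E\sum_t\sigma_t^g\le\sum_tH(Y_t^g\mid\mathcal F_t^g,\xi_t)\le\sum_tH(Y_t^g\mid Y_{<t}^g,I^g,\xi_{\le t})=H(Y_{\le T}^g\mid I^g,\xi_{\le T}).
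$$
The equality uses the independence of future coins from the past.

The record $W_T$ and the coins determine all views, actions and collisions, by induction on the round. The last entropy is therefore at most
$$
\mathbb P(I^g=1)\,H(W_T\mid I^g=1)\le\mathbb E[I^g\lambda(W_T)],
$$
by Gibbs' inequality and Lemma 5(c). Summing over tags gives
$$
\mathbb E\sum_{t,g}\sigma_t^g\le\mathbb E\big[M(L+6Q\ln T)\big].\tag{7}
$$

**Confirmations.** Fix $g$ and $c$, and drop them from the notation. Define $\tilde q_t$ by the same formula in inactive rounds. Put
$$
f(q)=-\ln(q+\delta),\qquad X_t=\frac{\tilde q_t+\delta}{q_t+\delta}.
$$
The sets $\widehat W_t$ increase, so $\mathbb E[X_t\mid\mathcal F_t]\le1$. At a confirmation, $X_t\le5/6$. Moreover, $\mathbb E[q_{t+1}\mid\mathcal F_t,\xi_t,Y_t]=\tilde q_t$.

Jensen's inequality and the bound $-\ln x\ge1-x+\frac12(1-x)_+^2$ now give
$$
\mathbb E[f(q_{t+1})-f(q_t)\mid\mathcal F_t]\ge\mathbb E[-\ln X_t\mid\mathcal F_t]\ge\tfrac1{72}\,\mathbb P(g\text{ confirms }c\text{ at }t\mid\mathcal F_t).
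$$
Let $\tau$ be the first round at which $I^g=1$ and $p_t\ge1/4$. It is a stopping time, and no confirmation precedes it. Summing from $\tau$ to $T$ bounds the expected number of confirmations by
$$
72\ln(1+1/\delta)\,\mathbb P(\tau\le T).
$$
By the definition of $\tau$, we have $\mathbb P(\tau\le T)\le4\,\mathbb P(I^g=1,\ c\in W_T)$. Summing over $g$ and $c$ gives
$$
\mathbb E\sum_{t,g}\kappa_t^g\le288\ln(1+T^6)\,\mathbb E[MQ].\tag{8}
$$

**Removing the prior.** For an instance $\iota$, put
$$
\beta(\iota)=CM\ln K\,(L+MK\Gamma\ln T),
$$
where $C$ is a sufficiently large universal constant. Lemmas 5(b) and 6, with (6)–(8), give $\mathbb ED\le\mathbb E\beta(\iota)$.

Independent tags fail to be distinct with probability at most $M^2T^{-4}$. This adds at most 1 to $\mathbb ED$, which we absorb into $C$. Fixing the public coins gives a deterministic protocol. So for every finitely supported prior, some deterministic protocol satisfies $\mathbb ED\le\mathbb E\beta(\iota)$.

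Let $\Pi$ be the finite set of deterministic protocols. To each instance attach the vector
$$
\big(\mathbb E_{\pi,\iota}D-\beta(\iota)\big)_{\pi\in\Pi}\in\mathbb R^\Pi.
$$
We have shown that the convex hull of these vectors misses the open positive orthant. A separating hyperplane therefore gives a probability vector on $\Pi$ whose inner product with each of them is at most zero.

Algorithm 1 uses this distribution. It satisfies $\mathbb ED\le\beta(\iota)$ on every instance, and Lemma 5(a) gives both parts of the theorem. $\square$

### 7.4 Proof of Theorem 2

Let $\mathcal W$ be the set of all records that can arise, under any protocol, with at most $M$ agents and distinct tags. By Lemma 5, each has at most $\bar Q=M(1+K\ln T)$ cards, and
$$
\ln|\mathcal W|\le\Lambda:=M\ln|\mathcal H|+6\bar Q\ln T.
$$
Consider an auxiliary experiment in which $W_T$ is drawn uniformly from $\mathcal W$ in advance, and each agent receives its cards at their rounds of issue. Build the protocol of Section 4.2 for this law, with $\delta=0$.

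The posterior of agent $g$ is uniform on the set $\mathcal W_t^g$ of records consistent with its view and the past coins. This set decreases with $t$ and contains the true record. So $q_t^g(c)=0$ implies $c\in\widehat W_t$. By induction, all tables are sound, $\widehat W_t=W_t$ and $\chi_t^g=0$.

Since $|\mathcal W_{t+1}^g|\le(1-\sigma_t^g)|\mathcal W_t^g|$, we have $\sum_t\sigma_t^g\le\Lambda$.

For a card $c$, count the records in $\mathcal W_t^g$ in which $c$ has not been issued by round $t$. This count is nonincreasing. At a confirmation of $c$, it is positive and is multiplied by at most $2/3$. Each agent thus confirms each card at most $1+3\Lambda$ times. In every execution,
$$
\sum_tG_t\le5M\bar Q\Lambda.
$$

Fix the true record and put $\eta=1/(12\alpha K)$. Both $x=\eta D_t$ and $y=4\alpha\eta G_t$ lie in $[0,1]$, where $e^{x-y}\le1+2x-y/2$. By Lemma 6, the conditional expectation of $e^{x-y}$ given the past coins is at most 1. Hence
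$$
\mathbb E\exp\Big(\eta\Big(D-4\alpha\sum_tG_t\Big)\Big)\le1.
$$
Markov's inequality and a union bound over $\mathcal W$ give one value of the coins for which every record satisfies
$$
D\le20\alpha M\bar Q\Lambda+12\alpha K\ln(2|\mathcal W|)=O(\alpha M\bar Q\Lambda).
$$
Build this value into the protocol, which is then deterministic. A real execution with distinct tags has the same actions as the auxiliary execution on its own record, so it obeys the same bound. Repeated tags add at most 1 in expectation. Lemma 5(a) completes the proof. $\square$

### 7.5 Proofs for the Characterization

**Lemma 7.** *Take the rewards of Theorem 3. Let $X_1,\dots,X_M$ be independent and uniform on $\{0,1\}^d$, and let $S_m$ be a function of $X_m$. Suppose that for every pair $\{i,j\}$ and every $u\in[d]$ there is a round in which $i$ is active exactly when $X_{i,u}=1$, $j$ is active exactly when $X_{j,u}=1$, and nobody else is active. Suppose these $P=\binom M2d$ rounds are distinct.*

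*Let $N$ count the pairs $(m,t)$ with $\mathbb P(t\in S_m)>0$. Then every algorithm has average regret $\Omega(P/\ln(eN/P))$.*

*Proof.* Fix all coins of the algorithm, and let $\bar R$ be its regret averaged over the $X_m$. Let $Y_i$ be the full collision sequence of agent $i$. Its actions are functions of $V_i=(X_i,Y_i)$.

Put $I_{iju}=I(X_{j,u};V_i)$. Since the bits are independent,
$$
\sum_{j\ne i}\sum_uI_{iju}\le I(X_{-i};V_i)=I(X_{-i};Y_i\mid X_i)\le H(Y_i).
$$
Each colliding agent costs at least $1/4$. The expected number of colliding activations is therefore at most $x=4\bar R$. If $x>P$ we are done, so assume $x\le P\le N$. Subadditivity and concavity of entropy give
$$
\sum_iH(Y_i)\le x\ln(eN/x).\tag{9}
$$

Consider the round assigned to $\{i,j\}$ and $u$. Let $A_i$ indicate that $i$ is active and avoids arm 1, and define $A_j$ likewise. The round costs at least $1/2$ if both agents pull arm 1, or if a lone agent avoids it. The indicator of this event is at least
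$$
X_{i,u}X_{j,u}-A_i(2X_{j,u}-1)-A_j(2X_{i,u}-1).
$$
By Pinsker's and Jensen's inequalities,
$$
\mathbb E[A_i(2X_{j,u}-1)]\le\mathbb E\big|2\,\mathbb P(X_{j,u}=1\mid V_i)-1\big|\le\sqrt{2I_{iju}}\le\tfrac1{16}+8I_{iju}.
$$
The event thus has probability at least $\frac18-8(I_{iju}+I_{jiu})$. Summing over the $P$ rounds and using (9) gives
$$
x/2\ge P/8-8x\ln(eN/x),
$$
and hence $72x\ln(eN/x)\ge P$.

Put $a=\ln(eN/P)\ge1$ and write $x=\varepsilon P/a$. If $\varepsilon\le1$, then $\ln(eN/x)\le a(2+\ln(1/\varepsilon))$. It follows that $72\varepsilon(2+\ln(1/\varepsilon))\ge1$, which forces $\varepsilon\ge10^{-3}$. $\square$

**Proof of Theorem 3.** For (i), fix $d$ shattered rounds. For each pattern in $\{0,1\}^d$, choose a schedule that realizes it on those rounds. Apply Lemma 7 with $M=2$, $P=d$ and $N\le2T$.

For (ii), give each pair of agents its own set of $d$ rounds. Let $S_m(x)$ follow the pattern $x$ on each of the $M-1$ sets that involve $m$, and be empty elsewhere. This defines at most $M2^d$ schedules, and at most two agents are active in any round. Apply Lemma 7 with $N=2P$. $\square$

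**Proof of Theorem 4.** The Sauer–Shelah lemma (Sauer 1972) states that a family of VC dimension $d\ge1$ on $T$ points has at most $(eT/d)^d$ members. Theorem 1 with $\ell\equiv\ln|\mathcal H|$ and $\Gamma\le\ln T$ gives the upper bound.

A single agent with $n$ activations faces an ordinary $K$-armed bandit. Every algorithm then has regret $\Omega(\min\{n,\sqrt{Kn}\})$ on some Bernoulli instance (Auer et al. 2002, Theorem 5.1 and its proof). Combining this with Theorem 3(i) gives the lower bound.

Statement 1 follows from these two bounds. Statements 2 and 3 follow from the gap-dependent form of Theorem 1, with Theorem 3(i) giving the necessity in statement 2. $\square$
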